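\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{ass}{Assumption}
\DeclareMathOperator{\lse}{lse}
\DeclareMathOperator{\sm}{sm}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator*{\argmin}{argmin}
\def\R{\mathbb{R}}
\def\a{\mathbf{a}} \def\b{\mathbf{b}} \def\e{\mathbf{e}} \def\f{\mathbf{f}}
\def\g{\mathbf{g}} \def\h{\mathbf{h}} \def\p{\mathbf{p}} \def\q{\mathbf{q}}
\def\r{\mathbf{r}} \def\u{\mathbf{u}} \def\v{\mathbf{v}} \def\w{\mathbf{w}}
\def\x{\mathbf{x}} \def\y{\mathbf{y}} \def\z{\mathbf{z}} \def\one{\mathbf{1}}
\def\brho{\boldsymbol{\rho}} \def\bth{\boldsymbol{\theta}} \def\bph{\boldsymbol{\phi}}
\def\bnu{\boldsymbol{\nu}} \def\bxi{\boldsymbol{\xi}}
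\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Optimal Perceptron and the Query Complexity of Matrix Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Given $n$ points with margin $\gamma$, the Perceptron finds a separator using $O(1/\gamma^2)$ matrix-vector products with the data, and its accelerated variants use $O(\sqrt{\log n}/\gamma)$. Recent work has shown that the best rate is $\gamma^{-2/3}$ up to undetermined powers of $\log n$. We determine the deterministic complexity up to an absolute constant. In high dimension and for every $n\ge\gamma^{-3}$, it is
$\Theta(\min\{\gamma^{-2},(\log n/\gamma)^{2/3}\})$.
In particular, no method beats the original Perceptron uniformly in $n$, whereas the previous lower bound for this task was of order $\gamma^{-2/3}$. We then settle three related questions. a) For \emph{margin maximization}, the optimal error after $T\ge\log n$ products is $\Theta(\log^2 n/(\gamma T^3))$. b) For $n\times n$ \emph{zero-sum games}, an $\epsilon$-equilibrium costs $\Theta(\log n/\epsilon^{2/3})$ products, and we give the tight bound for rectangular games as well. c) In $n\times d$ games, every pair of deterministic \emph{no-regret learners} can be forced to incur total regret $\Omega(\sqrt{\log n\log d})$, which matches optimistic Hedge.
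\end{abstract}

\section{Introduction}
We study how quickly a linear classifier can be found for $n$ separable examples with margin $\gamma$. The Perceptron \citep{rosenblatt} needs $O(1/\gamma^2)$ iterations, however large $n$ is \citep{novikoff}. The accelerated Perceptrons of \citet{soheili}, \citet{yu} and \citet{ji} need $O(\sqrt{\log n}/\gamma)$ iterations, and \citet{wang} explained all three as optimistic online learners playing a zero-sum game. Each of these methods touches the data matrix only by multiplying it with vectors. It is therefore natural to ask how many such products, or \emph{queries}, are needed.

The dependence on $\gamma$ was found recently. \citet{kos26} gave an algorithm with $\gamma^{-2/3}$ queries up to factors polylogarithmic in $n$, $1/\gamma$ and the dimension $d$. \citet{ks} proved a lower bound of order $\gamma^{-2/3}\log^{-1/3}(nd)$. These results leave open the role of $n$. The upper bound grows with $n$, while the lower bound does not. For a method that must work for all $n$, as the Perceptron does, the complexity could have been anywhere between $\gamma^{-2/3}$ and $\gamma^{-2}$. For zero-sum games the uncertainty was larger still: to our knowledge, no result excluded an algorithm whose number of queries depends on the accuracy alone.

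We close these gaps for deterministic algorithms.

\begin{theorem}[informal]
When $n$ and $d$ are at least a fixed power of the inverse margin or accuracy, the optimal number of queries is, up to absolute constants,
\[
\min\Big\{\frac1{\gamma^2},\ \Big(\frac{\log n}{\gamma}\Big)^{2/3}\Big\}
\qquad\text{and}\qquad
\min\Big\{\frac{\log d}{\epsilon^2},\ \Big(\frac{\log^2 n\,\log d}{\epsilon^2}\Big)^{1/3}\Big\}
\]
for linear separation and for $n\times d$ zero-sum games with $n\ge d$, respectively.
\end{theorem}

The theorem and its proof have the following consequences.
\begin{itemize}
\item \emph{Perceptrons.} The 1958 algorithm is optimal once $\log n\ge\gamma^{-2}$. Below that threshold the optimal method is a new totally corrective Perceptron. The accelerated rate $\sqrt{\log n}/\gamma$ is optimal only at the threshold itself.
\item \emph{Margin maximization.} The same algorithm approaches the maximum margin at the rate $O(\log^2n/(\gamma T^3))$, without knowing $\gamma$. This is optimal for $T\ge\log n$. The rate of \citet{wang} is $O(\log n/(\gamma T^2))$.
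\item \emph{Zero-sum games.} An $n\times n$ game costs $\Theta(\log n/\epsilon^{2/3})$ queries. Thus $\Omega(\log n)$ queries are needed even at constant accuracy. This determines, for large games, the complexity that \citet{hadiji} set out to characterize.
\item \emph{No-regret dynamics.} The total regret $O(\sqrt{\log n\log d})$ of optimistic Hedge cannot be improved by any deterministic dynamics.
\end{itemize}
The exponent $2/3$ of the margin is due to the works cited above. Our contribution is the joint dependence on margin and size, from both sides, with short self-contained proofs. We count queries only, and make no claim of improved running time or memory.

\section{Related Work}
\paragraph{Accelerated Perceptrons.} The methods of \citet{soheili} and \citet{yu} rest on smoothing \citep{nesterov} and mirror-prox \citep{nemirovski}. Those two techniques also solve zero-sum games with $O(\sqrt{\log n\log d}/\epsilon)$ queries. Our Perceptron is closer to entropy-regularized totally corrective boosting \citep{warmuth}. As in the conjugate gradient method, it optimizes over a growing subspace, so its successive gradients are orthogonal.

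\paragraph{Query complexity of matrix games.} \citet{kos25} first broke the $1/\epsilon$ barrier. \citet{kos26} reached $\widetilde O(\epsilon^{-2/3})$ for both problems considered here, and \citet{kos26b} improved the work and depth for classification. Our game algorithm takes two ideas from these papers. One is to learn a model of the matrix from the prediction errors (see also \citealp{jiang}). The other is to choose steps that either carry a large weight or move a long way (see also \citealp{monteiro}).

On the side of lower bounds, \citet{hadiji} treat exact and very accurate equilibria. \citet{ks} prove the bound $\widetilde\Omega(\epsilon^{-2/3})$, and \citet{wu} extend its exponent to randomized algorithms. \citet{ks} also prove an $\Omega(\gamma^{-2})$ bound, but for a weaker one-sided oracle that cannot implement the accelerated Perceptrons. Our construction uses a resisting oracle \citep{ny} and a telescoping chain, as theirs does. We replace their Gaussian vectors by sparse ones, obtained by rounding to a vertex in the manner of \citet{beck}. This is what makes the bound grow with $n$.

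\paragraph{Games and no-regret dynamics.} Optimistic learners have total regret independent of the horizon in zero-sum games \citep{rakhlin}. \citet{tsuchiya} gives the bound $O(\sqrt{\log n\log d})$ for optimistic Hedge and shows that it is tight for that algorithm. Both of our algorithms penalize a row by its squared errors. This device comes from second-order regret bounds \citep{cbms,steinhardt}.

\section{Preliminaries}
\paragraph{Notation.} Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $\Delta^n$ is the probability simplex. Products $\x\circ\y$, quotients, squares, exponentials and maxima of vectors are taken coordinatewise. Logarithms are natural, and $L_n=\log n$, $L_d=\log d$. We write $\lse(\bth)=\log\sum_ie^{\theta_i}$ and $\sm(\bth)=e^{\bth-\lse(\bth)\one}$. The Shannon entropy is $H$.

\paragraph{The query model.} An algorithm knows $n$ and $d$, but not the matrix $A\in\R^{n\times d}$. A \emph{query} is a pair $(\p,\w)\in\R^n\times\R^d$, and its answer is $(A^\top\p,A\w)$. Queries are adaptive, and exact computation between them is free. This is the two-sided model of \citet{ks}. The \emph{query complexity} of a task is the least $T$ for which a deterministic algorithm solves every instance with $T$ queries.

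\paragraph{Elementary facts.} We use the inequalities
\begin{equation}\label{eq:exp}
e^{x-x^2}\le1+x\ \ (x\ge-\tfrac12),\qquad e^x\le1+x+x^2\ \ (|x|\le1),\qquad e^{-x}\le1-\tfrac x2\ \ (0\le x\le1).
\end{equation}
We have $\lse(\bth)=\max_{\p\in\Delta^n}\{\ip\p\bth+H(\p)\}$, with the maximum at $\sm(\bth)$. For $\widehat\p=\sm(\bth)$ and $\p=\sm(\bth+\h)$,
\begin{equation}\label{eq:lse}
\lse(\bth+\h)-\lse(\bth)=\log\ip{\widehat\p}{e^{\h}}=\ip\p\h-\KL(\p\|\widehat\p).
\end{equation}
Pinsker's inequality and Taylor's theorem give, respectively,
\begin{equation}\label{eq:kl}
\|\p-\widehat\p\|_1^2\le2\KL(\p\|\widehat\p),\qquad
\sum_i\frac{(p_i-\widehat p_i)^2}{\max\{p_i,\widehat p_i\}}\le2\KL(\p\|\widehat\p).
\end{equation}
Finally, intersect a box with $m$ linear equations. At any vertex of the intersection, at most $m$ coordinates lie strictly between their bounds.

\section{The Optimal Perceptron}\label{sec:perc}
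\subsection{Binary Linear Classification}
The $i$-th row $\a_i$ of $A$ is the $i$-th feature vector multiplied by its label. A \emph{separator} is a vector $\w$ with $A\w>0$. The normalized margin of $\w\ne0$ is $\overline\gamma(\w)=\min_i\ip{\a_i}\w/\|\w\|$.

\begin{ass}\label{ass}
Every row satisfies $\|\a_i\|\le1$, and the margin $\gamma=\max_{\w\ne0}\overline\gamma(\w)$ is positive.
\end{ass}

\subsection{A Totally Corrective Perceptron}
Algorithm~\ref{alg:perc} maintains a subspace $V$ on which it knows $A$. It also maintains a bound $\rho_i$ on the squared length of the part of $\a_i$ outside $V$. Each round minimizes a smoothed margin objective over $V$, which needs no query, and then adds the gradient to $V$.

Two observations explain its speed. First, lowering $\brho$ pays for the whole second-order cost of a step. The objective therefore falls in proportion to the norm of the gradient, rather than to its square. Second, the gradients are orthogonal, and each has a large inner product with the best classifier. By Bessel's inequality, most of them must be long.

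\begin{algorithm}[t]
\caption{Totally corrective Perceptron}\label{alg:perc}
\begin{algorithmic}[1]
\STATE \textbf{Initialize:} $V=\{0\}$, $\brho=\one$, $\Lambda=1+\log n$.
\FOR{stages $k=0,1,2,\dots$}
\STATE $\mu=2^{-k}/\Lambda$
\FOR{$\lceil8(2^k\Lambda^2)^{1/3}\rceil$ rounds}
\STATE $\w=\argmin_{\w\in V}\ \mu\lse(\brho-A\w/\mu)+\frac12\|\w\|^2$\label{line:w}
\STATE $\p=\sm(\brho-A\w/\mu)$; query $A^\top\p$; set $\g=A^\top\p-\w$
\STATE If $\g\ne0$: set $\q=\g/\|\g\|$, query $A\q$, add $\q$ to $V$, and set $\brho\leftarrow\brho-(A\q)^2$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $\w_T$ be the vector computed in line~\ref{line:w} after $T$ completed rounds, that is, after at most $2T$ queries.

\begin{theorem}\label{thm:perc}
Let $C=4\cdot44^3$. Under Assumption~\ref{ass}, if $T^3\ge8C\Lambda^2/\gamma^2$, then
\[
\overline\gamma(\w_T)\ge\gamma-\frac{2C\Lambda^2}{\gamma T^3}\ge\frac{3\gamma}4 .
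\]
In particular, $O((\Lambda/\gamma)^{2/3})$ queries suffice to find a separator.
\end{theorem}

\subsection{A Matching Lower Bound}
The hard data set is a chain with $T$ links. After each query, the adversary assigns a fraction $\pi$ of the unused examples to the next link. It chooses them to be exactly representative of the unused examples with respect to all earlier queries, so those queries reveal nothing about later links. Examples remain for $T$ rounds if $\pi$ is of order $(\log n)/T$. The margin is then of order $\pi/\sqrt T$.

\begin{theorem}\label{thm:perclb}
Let $T\ge1$, $n\ge(T+1)^3$, $d\ge2T+3$ and $\beta\in[0,\frac12]$, and put
\[
\gamma_T=\min\Big\{\frac1{4\sqrt{T+1}},\ \frac{\log n}{16(T+1)^{3/2}}\Big\}.
\]
For every deterministic algorithm with $T$ queries, there is a matrix satisfying Assumption~\ref{ass} with $\gamma\ge\sqrt{\beta^2+\gamma_T^2}$ on which the output $\w$ satisfies $\min_i\ip{\a_i}\w\le\beta\|\w\|$.
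\end{theorem}

\paragraph{Remark.} For $\beta=0$, the output is not a separator. In general, a nonzero output has $\gamma-\overline\gamma(\w)\ge\gamma-\beta\ge\gamma_T^2/(2\gamma)$. For $T\ge\log n$ this is $\Omega(\log^2n/(\gamma T^3))$. So the margin maximization rate in Theorem~\ref{thm:perc} is optimal, even on data with constant margin.

\begin{corollary}\label{cor:perc}
Let $\gamma$ be below an absolute constant, and let $n,d\ge\gamma^{-3}$. The query complexity of finding a separator for rows of norm at most $1$ and margin at least $\gamma$ is
\[
\Theta\big(\min\{\gamma^{-2},(\log n/\gamma)^{2/3}\}\big).
\]
\end{corollary}

\section{Beyond Perceptrons}\label{sec:beyond}
\subsection{Zero-Sum Games}
Now let $A\in[-1,1]^{n\times d}$. The minimizing player chooses $\p\in\Delta^n$, and the maximizing player chooses $\w\in\Delta^d$. A pair is an \emph{$\epsilon$-equilibrium} if
\[
\gap(\p,\w)=\max_j(A^\top\p)_j-\min_i(A\w)_i\le\epsilon .
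\]
The gap is always nonnegative. We assume $n\ge d\ge3$; if $n<d$, replace $A$ by $-A^\top$.

Algorithm~\ref{alg:game} is optimistic Hedge with hints supplied by a learned matrix $M$. The new difficulty is that the norm relevant to the $\w$-player changes with $\w$. What $M$ has learned becomes useless when $\w$ moves to new columns. We therefore keep a vector $\bnu$ of the largest weight that each column has received, and we penalize a column whenever it breaks its record. A single column can collect only $\log d$ penalty in this way. The penalties nevertheless lower the potential enough to pay for all the relearning.

\begin{algorithm}[t]
\caption{Optimistic Hedge with a learned model and record penalties}\label{alg:game}
\begin{algorithmic}[1]
\STATE \textbf{Initialize:} $\bth=0\in\R^n$, $\bph=0\in\R^d$, $\bnu=\one/d$, $M=0\in\R^{n\times d}$.
\STATE \textbf{Parameters:} $\delta=4/\sqrt T$, $\tau=1/(32\delta L_n\sqrt{L_d})$, $\kappa=1/32$.
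\FOR{$t=1,\dots,T$}
\STATE $\widehat\p=\sm(\bth)$, $\widehat\w=\sm(\bph)$; query $(\widehat\p,\widehat\w)$
\STATE Find $\alpha\in(0,\tau]$ and $\p,\w$ with\label{line:prox}
\[
\p=\sm\big(\bth-\alpha L_n[A\widehat\w+M(\w-\widehat\w)]\big),\qquad
\w=\sm\big(\bph+\alpha L_d[A^\top\widehat\p+M^\top(\p-\widehat\p)]\big),
\]
such that $D=\KL(\p\|\widehat\p)/L_n+\KL(\w\|\widehat\w)/L_d$ is at most $\delta^2$, and $\alpha=\tau$ or $D=\delta^2$
\STATE Query $(\p,\w)$; set $\f=\alpha L_d(A-M)^\top(\p-\widehat\p)$ and $\sigma=\ip\w{\f^2}^{1/2}$
\STATE $\v_1=(\w-\widehat\w)/(4\delta\sqrt{L_d})$, \ $\v_2=\w\circ\f/\sigma$ (zero if $\sigma=0$); query $A\v_2$
\STATE $\bxi_k=(A-M)\v_k$ for $k=1,2$; \ $\bnu^+=\max\{\bnu,\w\}$; \ $\r=\one-\bnu/\bnu^+$
\STATE $\bth\leftarrow\bth-\alpha L_nA\w-\kappa(\bxi_1^2+\bxi_2^2)$; \ $\bph\leftarrow\bph+\alpha L_dA^\top\p-\r$
\STATE $M\leftarrow M+\frac12\sum_{k=1}^2\bxi_k(\v_k/\bnu^+)^\top$, with entries clipped to $[-1,1]$; \ $\bnu\leftarrow\bnu^+$
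\ENDFOR
\STATE \textbf{Output:} the averages $\overline\p,\overline\w$ of the pairs $(\p,\w)$, weighted by $\alpha$.
\end{algorithmic}
\end{algorithm}

Line~\ref{line:prox} needs no query. It is a one-dimensional search over convex-concave problems with known data.

\begin{theorem}\label{thm:game}
Algorithm~\ref{alg:game} makes $3T$ queries, and
\[
\gap(\overline\p,\overline\w)\le\frac{1024\,\log n\,\sqrt{\log d}}{T^{3/2}} .
\]
\end{theorem}

\begin{theorem}\label{thm:gamelb}
Let $T\ge1$, $n\ge d$, $n\ge(T+1)^3$ and $d^{3/4}\ge8T+12$. For every deterministic algorithm with $T$ queries, there is an $A\in[-1,1]^{n\times d}$ on which the output has gap at least
\[
\min\Big\{\frac18,\ \frac1{16}\sqrt{\frac{\log d}{T+1}},\ \frac{\log n\,\sqrt{\log d}}{64(T+1)^{3/2}}\Big\}.
\]
\end{theorem}

\begin{corollary}\label{cor:game}
Let $\epsilon$ be below an absolute constant, and let $n\ge d\ge\epsilon^{-3}$. The query complexity of finding an $\epsilon$-equilibrium is
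\[
\Theta\big(\min\{\epsilon^{-2}\log d,\ (\epsilon^{-2}\log^2n\,\log d)^{1/3}\}\big).
\]
For $n=d$ this is $\Theta(\epsilon^{-2/3}\log n)$.
\end{corollary}

\subsection{The Limit of No-Regret Dynamics}
Suppose that in round $s$ two learners choose $\p_s$ and $\w_s$, simultaneously or in turn, and observe $A\w_s$ and $A^\top\p_s$. Their unweighted regrets after $t$ rounds are
\[
R^{\p}_t=\sum_{s\le t}\p_s^\top A\w_s-\min_i\sum_{s\le t}(A\w_s)_i,\qquad
R^{\w}_t=\max_j\sum_{s\le t}(A^\top\p_s)_j-\sum_{s\le t}\p_s^\top A\w_s .
\]

\begin{corollary}\label{cor:regret}
Let $n$ be sufficiently large and $n\ge d\ge\log^2n$. For any two deterministic learners, even if they share all their observations, there is a game on which
$R^{\p}_t+R^{\w}_t=\Omega(\sqrt{\log n\log d})$ at time $t=\lceil\log n\rceil$.
\end{corollary}

\section{Conclusion}
We have determined, up to constant factors, the deterministic query complexity of linear separation and of zero-sum games, together with the optimal rate of margin maximization. Our lower bounds use an adversary that sees the queries. They do not apply to randomized algorithms, whose dependence on $n$ remains open. It is also open whether the optimal rates can be attained with the small memory of the accelerated Perceptrons.

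\appendix

\section{The Resisting Oracle}
Both lower bounds come from one construction. A \emph{feature rule} receives vectors $\w_1,\w_2,\dots$ in $\R^d$ one at a time. After receiving $\w_t$, it returns a vector $\u_t\in\R^d$ orthogonal to $\w_1,\dots,\w_t$.

\begin{lemma}\label{lem:chain}
Let $T\ge1$, $n\ge(T+1)^3$ and $\pi=\min\{\frac12,\frac{\log n}{8(T+1)}\}$. Fix a feature rule for $T+1$ steps, and a deterministic algorithm that makes $T$ queries and outputs $\w_{T+1}\in\R^d$. There are a run of the rule and a matrix $A\in\R^{n\times d}$ with the following properties.
\begin{enumerate}
\item Every row of $A$ is a convex combination of the vectors $\frac12(\u_t-(1-\pi)\u_{t+1})$, $1\le t\le T$, and $\frac\pi2\u_{T+1}$.
\item On input $A$, the algorithm's output is orthogonal to some row of $A$.
\end{enumerate}
In particular, if $\ip{\u_t}\x=c$ for all $t\le T+1$, then $A\x=\frac{\pi c}2\one$.
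\end{lemma}

\begin{proof}
\emph{Construction.} Start with $\b_0=\one\in\R^n$. When the algorithm makes its $t$-th query $(\p_t,\w_t)$, obtain $\u_t$ from the rule. Then choose $\z_t\in\R^n$ with
\begin{equation}\label{eq:rep}
0\le\z_t\le\b_{t-1},\qquad \ip{\p_s}{\z_t}=\pi\ip{\p_s}{\b_{t-1}}\quad\text{for all }s\le t,
\end{equation}
and set $\b_t=\b_{t-1}-\z_t$.

We make this choice as follows. Let $U_{t-1}=\{i:b_{t-1,i}=1\}$ be the set of unused rows. Outside $U_{t-1}$, put $z_{t,i}=\pi b_{t-1,i}$. On $U=U_{t-1}$, take a vertex of
\[
\Big\{\z\in[0,1]^U:\ \sum_{i\in U}z_i=\pi|U|,\quad\sum_{i\in U}p_{s,i}z_i=\pi\sum_{i\in U}p_{s,i}\ \ (s\le t)\Big\}.
\]
This polytope contains $\pi\one$, so a vertex exists, and \eqref{eq:rep} holds. The vertex has at most $\pi|U|$ coordinates equal to $1$, and at most $t+1$ fractional coordinates. Hence $|U_t|\ge(1-\pi)|U_{t-1}|-(t+1)$. Since $1-\pi\ge e^{-2\pi}$,
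\begin{equation}\label{eq:alive}
|U_T|\ge(1-\pi)^Tn-T(T+1)\ge n^{3/4}-T(T+1)>0 .
\end{equation}

After the algorithm outputs $\w_{T+1}$, obtain $\u_{T+1}$ from the rule. Define
\[
2A=\sum_{s=1}^T\z_s\big(\u_s-(1-\pi)\u_{s+1}\big)^\top+\pi\,\b_T\u_{T+1}^\top .
\]

\emph{The answers.} We must show that the answer to query $t$ on this matrix is already determined in round $t$. The vector $\w_t$ is orthogonal to $\u_s$ for every $s\ge t$. Therefore
\[
2A\w_t=\sum_{s<t}\z_s\ip{\u_s-(1-\pi)\u_{s+1}}{\w_t}.
\]
Next put $B=\ip{\p_t}{\b_{t-1}}$. By \eqref{eq:rep} and induction on $s\ge t$,
\[
\ip{\p_t}{\z_s}=\pi(1-\pi)^{s-t}B,\qquad\ip{\p_t}{\b_s}=(1-\pi)^{s-t+1}B .
\]
The terms with $s\ge t$ in $2A^\top\p_t$ thus telescope to $\pi B(\u_t-(1-\pi)^{T-t+1}\u_{T+1})$. The final term of $2A$ cancels the multiple of $\u_{T+1}$, which leaves
\[
2A^\top\p_t=\sum_{s<t}\ip{\p_t}{\z_s}\big(\u_s-(1-\pi)\u_{s+1}\big)+\pi B\,\u_t .
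\]
Both formulas involve only vectors chosen by round $t$, and the adversary answers with them. The resulting interaction is exactly the run of the algorithm on $A$.

\emph{The two properties.} The first holds because $\z_1,\dots,\z_T,\b_T$ are nonnegative and sum to $\one$. By \eqref{eq:alive}, some row equals $\frac\pi2\u_{T+1}$, and this row is orthogonal to $\w_{T+1}$. For the last assertion, each vector listed in the first property has inner product $\pi c/2$ with $\x$.
\end{proof}

\section{Proofs of Section~\ref{sec:perc}}
\subsection{Proof of Theorem~\ref{thm:perc}}
Let $\w^*$ be the point of least norm in the convex hull of the rows. By the minimax theorem $\|\w^*\|=\gamma$, and by optimality $\ip{\a_i}{\w^*}\ge\gamma^2$ for all $i$. For a state $(V,\brho)$ of the algorithm and for $\mu>0$, define
\[
F(\w)=\mu\lse(\brho-A\w/\mu)+\tfrac12\|\w\|^2,\qquad E=\min_{\w\in V}F(\w)+\tfrac12\gamma^2 .
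\]
Let $\w,\p,\g$ be the vectors computed from this state. Optimality of $\w$ says that $\g=A^\top\p-\w$ is orthogonal to $V$. So the vectors $\q$ added by the algorithm are orthonormal, and Bessel's inequality gives $\brho\in[0,1]^n$. The variational formula for $\lse$ reads
\begin{equation}\label{eq:var}
F(\w')=\max_{\p'\in\Delta^n}\Big\{-\p'^\top A\w'+\mu\big(H(\p')+\ip{\p'}\brho\big)\Big\}+\tfrac12\|\w'\|^2 .
\end{equation}
Thus $E$ does not increase when $V$ grows, when $\brho$ decreases, or when $\mu$ decreases. In particular, $E$ never increases during the run.

\begin{lemma}\label{lem:one}
In every state,
\begin{align}
E&\ge-\min_i\ip{\a_i}\w+\tfrac12\|\w\|^2+\tfrac12\gamma^2\ge\tfrac12\|\w-\w^*\|^2,\label{eq:Elow}\\
E&\le\mu\Lambda+\ip\g{\w^*}.\label{eq:Eup}
\end{align}
If $\g\ne0$, the round decreases $E$ by at least $\mu\|\g\|/2-\mu^2/8$.
\end{lemma}

\begin{proof}
The first inequality in \eqref{eq:Elow} follows from \eqref{eq:var}. The second holds because $\w^*$ is a convex combination of rows, so that $\min_i\ip{\a_i}\w\le\ip{\w^*}\w$.

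At $\w'=\w$, the maximum in \eqref{eq:var} is attained at $\p$. Also $\p^\top A\w=\ip{\g+\w}\w=\|\w\|^2$. Hence
\[
E\le\mu\Lambda+\tfrac12(\gamma^2-\|\w\|^2)\le\mu\Lambda+\gamma^2-\ip\w{\w^*}\le\mu\Lambda+\ip{A^\top\p-\w}{\w^*}.
\]
The middle step is $\|\w-\w^*\|^2\ge0$, and the last uses $\ip{\a_i}{\w^*}\ge\gamma^2$. This proves \eqref{eq:Eup}.

For the decrease, put $\x=A\q\in[-1,1]^n$. Then $\ip\p\x=\ip{\g+\w}\q=\|\g\|$. Evaluate the new objective at $\w+\frac\mu2\q$. By \eqref{eq:lse} and \eqref{eq:exp}, its value minus $F(\w)$ is
\[
\mu\log\sum_ip_ie^{-x_i/2-x_i^2}+\frac{\mu^2}8\le\mu\log\Big(1-\frac{\|\g\|}2\Big)+\frac{\mu^2}8\le-\frac{\mu\|\g\|}2+\frac{\mu^2}8 .\qedhere
\]
\end{proof}

We claim that $E\le2^{1-k}$ at the end of stage $k$. Write $\eta=2^{-k}=\mu\Lambda$, and let $K\ge8(\Lambda^2/\eta)^{1/3}$ be the number of rounds in the stage. At the start of the stage $E\le4\eta$. For $k>0$ this holds by induction, and for $k=0$ we have $E\le\mu\Lambda+\gamma^2/2\le3/2$.

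Suppose that $E>2\eta$ at the end of the stage, and hence throughout it. Index the rounds of the stage by $t$. By \eqref{eq:Eup}, each round has $\ip{\g_t}{\w^*}>\eta$. Therefore $\g_t\neq0$, and with $\omega_t=\ip{\q_t}{\w^*}\in(0,1]$,
\[
\|\g_t\|>\eta/\omega_t\ge\mu .
\]
By Lemma~\ref{lem:one}, round $t$ decreases $E$ by at least $\mu\|\g_t\|/4\ge\mu\eta/(4\omega_t)$.

The vectors $\q_t$ are orthonormal, and they are orthogonal to the subspace $V$ at the start of the stage. By \eqref{eq:Elow}, the squared distance of $\w^*$ from that subspace is at most $8\eta$. Hence $\sum_t\omega_t^2\le8\eta$. H\"older's inequality then gives $\sum_t1/\omega_t\ge K^{3/2}/\sqrt{8\eta}$. The total decrease is at least
\[
\frac{\mu\eta}4\cdot\frac{K^{3/2}}{\sqrt{8\eta}}\ge\frac{\eta^2}{4\Lambda}\cdot\frac{8\Lambda}{\eta}=2\eta .
\]
So $E\le2\eta$ at the end of the stage. This contradiction proves the claim.

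Stages $0,\dots,k$ contain at most $9\Lambda^{2/3}2^{k/3}/(1-2^{-1/3})\le44\Lambda^{2/3}2^{k/3}$ rounds. If round $T+1$ belongs to stage $k$, then at the start of that round
\[
E\le4\cdot2^{-k}\le C\Lambda^2/T^3 .
\]
Under the hypothesis of the theorem, this is at most $\gamma^2/8$. By \eqref{eq:Elow}, $\|\w_T-\w^*\|\le\gamma/2$, and so $\|\w_T\|\ge\gamma/2$. Again by \eqref{eq:Elow},
\[
\min_i\ip{\a_i}{\w_T}\ge\tfrac12\|\w_T\|^2+\tfrac12\gamma^2-E\ge\gamma\|\w_T\|-E .
\]
Dividing by $\|\w_T\|$ gives $\overline\gamma(\w_T)\ge\gamma-2E/\gamma$. \qed

\subsection{Proof of Theorem~\ref{thm:perclb}}
We use matrices of the form $A=[A',\beta\one]$ with $A'\in\R^{n\times(d-1)}$. A query to $A$ can be answered with one query to $A'$. So we may apply Lemma~\ref{lem:chain} in dimension $d-1$, taking the first $d-1$ coordinates of the algorithm's output as $\w_{T+1}$.

The feature rule returns a unit vector $\u_t$ orthogonal to $\w_1,\dots,\w_t$ and to $\u_1,\dots,\u_{t-1}$. Such a vector exists because $d-1\ge2T+2$. The rows of $A'$ then have norm at most $1/\sqrt2$, so those of $A$ have norm at most $1$.

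The unit vector $\x=\sum_t\u_t/\sqrt{T+1}$ satisfies
\[
A'\x=\frac{\pi}{2\sqrt{T+1}}\one=\gamma_T\one .
\]
Hence $(\gamma_T\x,\beta)$ has normalized margin $\sqrt{\gamma_T^2+\beta^2}$ on $A$. On the other hand, some row of $A'$ is orthogonal to $\w_{T+1}$. The corresponding row of $A$ has inner product $\beta w_d\le\beta\|\w\|$ with the output $\w$. \qed

\subsection{Proof of Corollary~\ref{cor:perc}}
The Perceptron makes at most $\gamma^{-2}$ updates \citep{novikoff}. Each update takes two queries: one finds a misclassified row, and one reads it. Together with Theorem~\ref{thm:perc}, this gives the upper bound.

Let $Q=\min\{\gamma^{-2},(\log n/\gamma)^{2/3}\}$. Our assumptions give $Q\ge\gamma^{-2/3}$, $Q\le d$, and $Q^3\le n^{2/3}\log^2n=O(n)$. Take $T+1=\lfloor cQ\rfloor$ for a small absolute constant $c\le1/16$. For small enough $\gamma$, the hypotheses of Theorem~\ref{thm:perclb} hold, and $\gamma_T\ge\gamma$. That theorem with $\beta=0$ gives the lower bound. \qed

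\section{Proofs of Section~\ref{sec:beyond}}
\subsection{Proof of Theorem~\ref{thm:game}}
\paragraph{The algorithm is well defined.} For fixed $\alpha\ge0$, the two equations in line~\ref{line:prox} characterize the unique saddle point on $\Delta^n\times\Delta^d$ of
\[
\alpha\Big[\p^\top A\widehat\w+\widehat\p^\top A\w+(\p-\widehat\p)^\top M(\w-\widehat\w)\Big]+\frac{\KL(\p\|\widehat\p)}{L_n}-\frac{\KL(\w\|\widehat\w)}{L_d}.
\]
This function is strongly convex in $\p$ and strongly concave in $\w$. Its saddle point is continuous in $\alpha$, and $D=0$ at $\alpha=0$. If $D\le\delta^2$ at $\alpha=\tau$, we take $\alpha=\tau$. Otherwise the intermediate value theorem gives an $\alpha\in(0,\tau)$ with $D=\delta^2$. Every product with $A$ in a round is obtained from its three queries by linearity.

\paragraph{Sizes of the errors.} Fix a round, and mark updated variables by a superscript $+$. The error in the $\p$-player's hint is
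\[
\e=-\alpha L_n(A-M)(\w-\widehat\w)=-\frac{\alpha}{8\tau}\,\bxi_1 ,
\]
and the error in the $\w$-player's hint is $\f$. The entries of $A-M$ lie in $[-2,2]$. By \eqref{eq:kl},
\[
\|\w-\widehat\w\|_1\le\delta\sqrt{2L_d},\qquad\|\p-\widehat\p\|_1\le\delta\sqrt{2L_n}.
\]
Cauchy--Schwarz gives $\|\v_2\|_1\le1$. Using $L_d\le L_n$, we obtain
\begin{equation}\label{eq:sizes}
\|\bxi_1\|_\infty\le1,\qquad\|\bxi_2\|_\infty\le2,\qquad\|\e\|_\infty\le\tfrac18,\qquad\e^2\le\kappa\bxi_1^2,\qquad\|\f\|_\infty\le\tfrac18 .
\end{equation}
Also $\r\in[0,1]^d$. Whenever $r_j>0$ we have $\nu^+_j=w_j$, and therefore
\begin{equation}\label{eq:record}
\ip\w\r=\|\bnu^+\|_1-\|\bnu\|_1 .
\end{equation}

The next lemma bounds the total penalty of each coordinate. Write $\bnu_T$ for the final value of $\bnu$.

\begin{lemma}\label{lem:pen}
Summed over all rounds, $\sum r_j\le L_d$ for every column $j$, and $\sum\kappa(\xi_{1,i}^2+\xi_{2,i}^2)\le\|\bnu_T\|_1/4$ for every row $i$.
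\end{lemma}

\begin{proof}
We have $r_j\le\log(\nu_j^+/\nu_j)$, and $\nu_j$ stays in $[1/d,1]$. This proves the first bound.

Next, $\widehat\w\le4\bnu$ at the start of every round. This holds initially. After a round, the new $\widehat\w$ is proportional to $\w\circ e^{\f-\r}$, so by \eqref{eq:sizes} it is at most $e^{5/4}\w\le4\bnu^+$. Consequently $\max\{\w,\widehat\w\}\le4\bnu^+$. By \eqref{eq:kl} and the definition of $\sigma$,
\begin{equation}\label{eq:unit}
\sum_j\frac{v_{1,j}^2}{\nu_j^+}\le\frac{8\KL(\w\|\widehat\w)}{16\delta^2L_d}\le1,\qquad
\sum_j\frac{v_{2,j}^2}{\nu_j^+}\le\sum_j\frac{v_{2,j}^2}{w_j}\le1 .
\end{equation}

Fix a row $i$. Let $\y$ be the $i$-th row of $A-M$, so that $\xi_{k,i}=\ip\y{\v_k}$, and put $\Psi=\ip\bnu{\y^2}$. Initially $\Psi\le1$. Replacing $\bnu$ by $\bnu^+$ raises $\Psi$ by at most $4(\|\bnu^+\|_1-\|\bnu\|_1)$. Before clipping, the update of $M$ replaces $\y$ by $\y-\frac12\sum_k\xi_{k,i}\v_k/\bnu^+$. By \eqref{eq:unit}, this changes $\ip{\bnu^+}{\y^2}$ by
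\[
-\sum_k\xi_{k,i}^2+\frac14\sum_j\frac{(\xi_{1,i}v_{1,j}+\xi_{2,i}v_{2,j})^2}{\nu_j^+}\le-\frac12\sum_k\xi_{k,i}^2 .
\]
Clipping moves no entry of $M$ away from the corresponding entry of $A$. Since $\Psi\ge0$, summing over rounds gives
\[
\tfrac12\sum(\xi_{1,i}^2+\xi_{2,i}^2)\le1+4(\|\bnu_T\|_1-1)\le4\|\bnu_T\|_1 .
\]
The second bound follows because $\kappa=1/32$.
\end{proof}

We now show that these penalties pay for the errors. Define the potential
\[
P=\frac{\lse(\bth)}{L_n}+\frac{\lse(\bph)}{L_d}.
\]

\begin{lemma}\label{lem:pot}
In every round,
$\displaystyle P^+-P\le-\frac D2-\frac{\|\bnu^+\|_1-\|\bnu\|_1}{4L_d}$.
\end{lemma}

\begin{proof}
\emph{The $\p$-player.} Let $\widetilde\bth$ be the argument of $\sm$ in the equation for $\p$. Then $\bth^+=\widetilde\bth+\e-\kappa\bxi_1^2-\kappa\bxi_2^2$. By \eqref{eq:lse}, \eqref{eq:exp} and \eqref{eq:sizes},
\[
\lse(\bth^+)-\lse(\widetilde\bth)\le\log\sum_ip_i(1+e_i)\Big(1-\frac\kappa2\xi_{2,i}^2\Big)\le\ip\p\e-\frac\kappa4\ip\p{\bxi_2^2}.
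\]
By \eqref{eq:lse}, $\lse(\widetilde\bth)-\lse(\bth)=\ip\p{\widetilde\bth-\bth}-\KL(\p\|\widehat\p)$. Since $\widetilde\bth-\bth+\e=-\alpha L_nA\w$,
\begin{equation}\label{eq:row}
\lse(\bth^+)-\lse(\bth)\le-\alpha L_n\p^\top A\w-\KL(\p\|\widehat\p)-\frac1{128}\ip\p{\bxi_2^2}.
\end{equation}

\emph{The $\w$-player.} Define $\widetilde\bph$ in the same way, so that $\bph^+=\widetilde\bph+\f-\r$. Then
\[
\lse(\bph^+)-\lse(\widetilde\bph)\le\log\sum_jw_j(1+f_j+f_j^2)\Big(1-\frac{r_j}2\Big)\le\ip\w\f+\sigma^2-\frac14\ip\w\r .
\]
Since $\widetilde\bph-\bph+\f=\alpha L_dA^\top\p$, equations \eqref{eq:lse} and \eqref{eq:record} give
\begin{equation}\label{eq:col}
\lse(\bph^+)-\lse(\bph)\le\alpha L_d\p^\top A\w-\KL(\w\|\widehat\w)+\sigma^2-\frac{\|\bnu^+\|_1-\|\bnu\|_1}4 .
\end{equation}

\emph{Charging $\sigma^2$ to the rows.} By the choice of $\v_2$,
\[
\sigma=\ip{\v_2}\f=\alpha L_d\ip{\p-\widehat\p}{\bxi_2}.
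\]
Put $m_i=\max\{p_i,\widehat p_i\}$ and $\chi=\sum_i(p_i-\widehat p_i)^2/m_i$. By \eqref{eq:kl}, $\chi\le2\KL(\p\|\widehat\p)\le2L_n\delta^2$. We also have $m_i\le2p_i+(p_i-\widehat p_i)^2/m_i$. This is clear if $m_i=p_i$, and otherwise the right side equals $m_i+p_i^2/m_i$. Cauchy--Schwarz and $\|\bxi_2\|_\infty\le2$ now yield
\[
\ip{\p-\widehat\p}{\bxi_2}^2\le\chi\sum_im_i\xi_{2,i}^2\le2L_n\delta^2\Big(2\ip\p{\bxi_2^2}+8\KL(\p\|\widehat\p)\Big).
\]
Since $\alpha^2L_d\le\tau^2L_d=1/(1024\,\delta^2L_n^2)$,
\begin{equation}\label{eq:sig}
\frac{\sigma^2}{L_d}\le\frac{\ip\p{\bxi_2^2}}{256L_n}+\frac{\KL(\p\|\widehat\p)}{64L_n}.
\end{equation}

Divide \eqref{eq:row} by $L_n$, divide \eqref{eq:col} by $L_d$, and add. The payoff terms cancel, and \eqref{eq:sig} gives the lemma.
\end{proof}

Let $\alpha_t$ and $D_t$ be the values of $\alpha$ and $D$ in round $t$, and let $W=\sum_t\alpha_t$. Initially $P=2$. By Lemma~\ref{lem:pot}, the final potential satisfies
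\[
P_T\le2-\frac12\sum_tD_t-\frac{\|\bnu_T\|_1-1}{4L_d}.
\]
On the other hand, $\lse$ of a vector is at least its largest coordinate. Lemma~\ref{lem:pen} therefore gives
\[
P_T\ge-W\min_i(A\overline\w)_i-\frac{\|\bnu_T\|_1}{4L_n}+W\max_j(A^\top\overline\p)_j-1 .
\]
Because $L_n\ge L_d\ge1$, the two bounds combine to
\[
W\gap(\overline\p,\overline\w)+\frac12\sum_tD_t\le4 .
\]
The gap is nonnegative, so at most $8/\delta^2=T/2$ rounds have $D_t=\delta^2$. Every other round has $\alpha_t=\tau$. Hence
\[
W\ge\frac{T\tau}2=\frac{T^{3/2}}{256L_n\sqrt{L_d}},
\]
and the gap is at most $4/W$. \qed

\subsection{Proof of Theorem~\ref{thm:gamelb}}
Put $b=\min\{1,\sqrt{L_d/(4(T+1))}\}$. We describe a feature rule with $\u_t\in[-1,1]^d$. Along with the features, it maintains $\x_t\in\Delta^d$ such that
\begin{equation}\label{eq:inv}
\ip{\u_s}{\x_t}=\frac b2\quad(1\le s\le t),\qquad\|\x_t\|^2\le\frac{(1+b^2)^t}d .
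\end{equation}
For $t\le T+1$, the last bound is at most $d^{-3/4}$. Start with $\x_0=\one/d$.

At step $t$, intersect $[-1,1]^d$ with the subspace orthogonal to
\[
\w_1,\dots,\w_t,\qquad\x_{t-1},\qquad\x_{t-1}^2,\qquad\x_{t-1}\circ\u_s\quad(s<t).
\]
The intersection contains $0$. Let $\u_t$ be one of its vertices. There are $2t+1\le2T+3$ equations, so all but at most $2T+3$ coordinates of $\u_t$ are $\pm1$. By Cauchy--Schwarz, the exceptional coordinates have $\x_{t-1}$-mass at most $\sqrt{(2T+3)d^{-3/4}}\le\frac12$. Thus $\ip{\x_{t-1}}{\u_t^2}\ge\frac12$. Set
\[
c_t=\frac{b}{2\ip{\x_{t-1}}{\u_t^2}}\le b,\qquad\x_t=\x_{t-1}\circ(\one+c_t\u_t)\ge0 .
\]
Each orthogonality condition now supplies one part of the invariant.
\begin{itemize}
\item Orthogonality to $\x_{t-1}$ gives $\x_t\in\Delta^d$ and $\ip{\u_t}{\x_t}=b/2$.
\item Orthogonality to $\x_{t-1}\circ\u_s$ gives $\ip{\u_s}{\x_t}=\ip{\u_s}{\x_{t-1}}$ for $s<t$.
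\item Orthogonality to $\x_{t-1}^2$ gives $\|\x_t\|^2\le(1+b^2)\|\x_{t-1}\|^2$.
\end{itemize}
This proves \eqref{eq:inv}.

Apply Lemma~\ref{lem:chain} with this rule, taking the algorithm's output strategy $\overline\w$ as $\w_{T+1}$. The entries of $A$ lie in $[-1,1]$, and $A\x_{T+1}=\frac{\pi b}4\one$. Hence $\max_j(A^\top\overline\p)_j\ge\pi b/4$ for every $\overline\p\in\Delta^n$. The lemma also gives $\min_i(A\overline\w)_i\le0$. So the gap is at least $\pi b/4$.

If $b=1$, then $T+1\le L_d/4\le L_n/4$, so $\pi=\frac12$ and $\pi b/4=\frac18$. If $b<1$, the two possible values of $\pi$ give the other two terms in the statement. \qed

\subsection{Proof of Corollary~\ref{cor:game}}
Hedge on the $d$ columns, played against a best-responding row player, gives an $\epsilon$-equilibrium after $O(\epsilon^{-2}\log d)$ rounds \citep{fs}. Each round takes two queries. Together with Theorem~\ref{thm:game}, this gives the upper bound.

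Let $Q$ be the minimum in the statement. Our assumptions give
\[
Q\ge\epsilon^{-2/3},\qquad Q\le d^{2/3}\log d=O(d^{3/4}),\qquad Q^3\le n^{2/3}\log^3n=O(n).
\]
Take $T+1=\lfloor cQ\rfloor$ for a small absolute constant $c<1/256$. For small enough $\epsilon$, Theorem~\ref{thm:gamelb} applies, and each of its three terms exceeds $\epsilon$. \qed

\subsection{Proof of Corollary~\ref{cor:regret}}
The first $t=\lceil\log n\rceil$ rounds of play can be simulated with $T=2t$ queries. For large $n$ and $d\ge\log^2n$, the hypotheses of Theorem~\ref{thm:gamelb} hold. That theorem gives a game on which the uniform averages of the plays have gap $\Omega(\sqrt{L_d/L_n})$. The sum $R^{\p}_t+R^{\w}_t$ equals $t$ times this gap. \qed

\end{document}
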